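\documentclass[aps,pra,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title{Energy minimization with thermal states: a convergence proof without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lowest energy of a quantum system with prescribed expected charges can be
estimated by measuring thermal states and adjusting their chemical potentials.
Liu, Minervini, Patel, and Wilde proved a convergence and sample complexity
theorem for this procedure. Their proof computes and bounds the Hessian of the
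log-partition function and then applies a convergence theorem for smooth
stochastic optimization. Here we give a short, elementary proof of their
theorem, for the same algorithm with the same temperature, step size, and number
of steps. It uses the Gibbs variational principle, one telescoping sum, and
Hoeffding's lemma, and it never differentiates the partition function. Since the
argument needs the charge estimates only to be bounded and unbiased, it also
shows that one thermal state per step is enough. With that change, the sample
complexity for accuracy $\varepsilon$ in dimension $d$ scales as
$\varepsilon^{-2}$ instead of $\varepsilon^{-4}\ln d$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Thermal states are solutions of optimization problems. Jaynes built statistical
mechanics on this fact, including the case of charges that do not
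commute~\cite{Jaynes}. The same fact has an algorithmic use. Minimizing energy
at fixed expected charges is a semi-definite program (SDP), and a cold thermal
state with suitable chemical potentials nearly solves it.

Liu, Minervini, Patel, and Wilde~\cite{LMPW} turned this idea into a hybrid
quantum--classical (HQC) algorithm. A quantum computer measures the charges in
the current thermal state, and a classical computer shifts each chemical
potential in proportion to the measured deficit of its charge. Their main
theorem~\cite[Theorem~2]{LMPW} shows that this procedure finds the minimum
energy, and it bounds the number of thermal states consumed.

Much of their proof serves to establish that the dual objective function is
smooth, meaning that its gradient is Lipschitz continuous. This is the part in
which non-commutativity causes work, because a matrix exponential has to be
differentiated twice. Yet the smoothness constant diverges as the temperature
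goes to zero, and the algorithm runs at a temperature proportional to the target
error. This suggests asking whether smoothness is needed at all.

\subsection{Summary of contributions}

We prove the theorem of~\cite{LMPW}, restated below as Theorem~\ref{thm:main},
without using smoothness. The proof rests on three observations:
\begin{enumerate}
\item The Gibbs variational principle writes the dual objective as a minimum of
affine functions. This alone bounds the error in the energy by an expression
that is linear in the charge deficits (Lemma~\ref{lem:error}).

\item Pauli measurements have bounded outcomes. The standard telescoping
argument for subgradient methods~\cite{Zinkevich,NJLS} therefore controls that
expression, whatever the accuracy of the individual charge estimates.

\item The step size and number of steps in~\cite{LMPW} were tuned for a smooth
analysis, but they are also good enough for the telescoping argument.
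\end{enumerate}
The tools are classical. Our contribution is to show that they suffice for the
whole theorem, with no change to the algorithm. As a by-product, we obtain a
version of the algorithm with a smaller sample complexity and a guarantee for a
single run (Theorem~\ref{thm:single}).

Section~\ref{sec:energy} introduces the problem and the error bound.
Section~\ref{sec:hqc} describes the algorithm and states both theorems.
Section~\ref{sec:compare} relates the argument to earlier work, and
Section~\ref{sec:conclusion} closes with remarks and questions.
Appendices~\ref{app:error} and~\ref{app:main} contain the entire proof of
Theorem~\ref{thm:main}, and Appendix~\ref{app:single} treats the by-product.

\section{Estimating the minimum energy from thermal states}
\label{sec:energy}

\subsection{Energy minimization problem}

Fix $d\times d$ Hermitian matrices $H,Q_1,\ldots,Q_c$, with $c\geq1$, and a
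vector $q\in\mathbb{R}^c$. For a state (density matrix) $\rho$, write
$\langle O\rangle_\rho\coloneqq\Tr[O\rho]$ and
$S(\rho)\coloneqq-\Tr[\rho\ln\rho]$, and let $\langle Q\rangle_\rho$ be the
vector with entries $\langle Q_i\rangle_\rho$. Call $\rho$ feasible if
$\langle Q\rangle_\rho=q$. The minimum energy and the minimum free energy at
temperature $T>0$ are
\begin{equation}
E\coloneqq\min_{\rho\text{ feasible}}\langle H\rangle_\rho,
\qquad
F_T\coloneqq\min_{\rho\text{ feasible}}
\left\{\langle H\rangle_\rho-TS(\rho)\right\},
\end{equation}
both being $+\infty$ if no state is feasible. For a vector
$\mu\in\mathbb{R}^c$ of chemical potentials, set
$\mu\cdot Q\coloneqq\sum_i\mu_iQ_i$ and
\begin{equation}
Z_T(\mu)\coloneqq\Tr\!\left[e^{-(H-\mu\cdot Q)/T}\right],
\qquad
\rho_T(\mu)\coloneqq\frac{e^{-(H-\mu\cdot Q)/T}}{Z_T(\mu)},
\qquad
f(\mu)\coloneqq\mu\cdot q-T\ln Z_T(\mu).
\end{equation}
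The function $f$ is the dual objective.

As in~\cite[Theorem~2]{LMPW}, we assume throughout that there are
$\mu^*\in\mathbb{R}^c$ and a known radius $r>0$ such that
\begin{equation}
f(\mu^*)=F_T,\qquad\|\mu^*\|\leq r,
\label{eq:hyp}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. In particular $F_T$ is finite, so a
feasible state exists. The first condition is equivalent to $\mu^*$ maximizing
$f$; see the remark in Appendix~\ref{app:error}.

\subsection{Error bound from the Gibbs variational principle}

The algorithm measures two quantities, the charge deficit and the energy
corrected for that deficit:
\begin{equation}
g(\mu)\coloneqq q-\langle Q\rangle_{\rho_T(\mu)},
\qquad
\mathcal{E}(\mu)\coloneqq\mu\cdot q+\langle H-\mu\cdot Q\rangle_{\rho_T(\mu)}.
\end{equation}
The following lemma contains everything we need to know about thermal states.

\begin{lemma}
\label{lem:error}
For arbitrary $\mu^1,\ldots,\mu^M\in\mathbb{R}^c$, define
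\begin{equation}
\overline{\mu}\coloneqq\frac1M\sum_{m=1}^M\mu^m,
\qquad
\Delta\coloneqq\frac1M\sum_{m=1}^M g(\mu^m)\cdot(\mu^*-\mu^m).
\label{eq:Delta}
\end{equation}
Then
\begin{equation}
E-T\ln d-\Delta\;\leq\;\mathcal{E}(\overline{\mu})\;\leq\;E+T\ln d.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

\section{Hybrid quantum--classical energy minimization}
\label{sec:hqc}

\subsection{Setup and assumptions}

Let $d=2^n$ with $n\geq1$, and expand the observables in $n$-qubit Pauli
strings $P_j$, with real coefficients:
\begin{equation}
H=\sum_jh_jP_j,\qquad Q_i=\sum_ja_{i,j}P_j.
\end{equation}
Fix an accuracy $\varepsilon>0$ and a failure probability $\delta\in(0,1)$, and
abbreviate
\begin{equation}
A\coloneqq\sum_{i=1}^c\|a_i\|_1^2,
\qquad
K\coloneqq\max\{A,\|h\|_1\},
\qquad
\ell\coloneqq\ln(2/\delta).
\end{equation}

For a nonzero real coefficient vector $b$, a \emph{shot} is the following
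experiment. Draw $j$ with probability $|b_j|/\|b\|_1$, measure $P_j$ on a fresh
copy of $\rho_T(\mu)$ to obtain $s\in\{-1,1\}$, and record
$\|b\|_1\operatorname{sgn}(b_j)\,s$. The recorded number has modulus $\|b\|_1$
and mean $\langle\sum_jb_jP_j\rangle_{\rho_T(\mu)}$. The subroutine
$\mathtt{estimate}(\mu,b,\alpha)$ returns the average of
$\lceil2\|b\|_1^2\,\ell/\alpha^2\rceil$ independent shots, and it returns zero
if $b=0$. Sample complexity means the total number of thermal-state copies used.

\subsection{Algorithm}

Algorithm~\ref{alg:main} is~\cite[Algorithm~2]{LMPW} in the present notation.
Its parameters are those of~\cite{LMPW}:
\begin{equation}
\begin{aligned}
T&\coloneqq\frac{\varepsilon}{4\ln d},
&\qquad
M&\coloneqq\left\lceil\frac{16r^2}{\varepsilon^2}
\left(2\sigma^2+8A\ln d\right)\right\rceil,\\
\sigma&\coloneqq\sqrt{c\varepsilon^2+\delta A},
&
\eta&\coloneqq\left[\frac{8A\ln d}{\varepsilon}
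+\frac{\sigma}{r}\sqrt{\frac M2}\right]^{-1}.
\end{aligned}
\label{eq:params}
\end{equation}
We write $\Pi$ for the Euclidean projection onto the ball
$\{\mu:\|\mu\|\leq r\}$.

\begin{algorithm}[H]
\caption{Energy minimization~\cite{LMPW}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $\mu^0\leftarrow0$
\FOR{$m=0$ to $M-1$}
\STATE $\tilde{Q}^m_i\leftarrow\mathtt{estimate}(\mu^m,a_i,\varepsilon)$
for $i=1,\ldots,c$
\STATE $\tilde{g}^m\leftarrow q-\tilde{Q}^m$
\STATE $\mu^{m+1}\leftarrow\Pi(\mu^m+\eta\,\tilde{g}^m)$
\ENDFOR
\STATE $\overline{\mu}\leftarrow\frac1M\sum_{m=1}^M\mu^m$ and
$b\leftarrow h-\sum_{i=1}^c\overline{\mu}_i\,a_i$
\RETURN $\hat{E}\leftarrow\overline{\mu}\cdot q
+\mathtt{estimate}(\overline{\mu},b,\varepsilon/4)$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and sample complexity}

The guarantee in~\cite{LMPW} takes an expectation over the loop and a
probability over the last line. To make this precise, represent the randomness
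of the last line by a seed $\xi$ that is independent of the loop, so that
$\hat{E}$ is a function of $(\overline{\mu},\xi)$. Our proof holds for every
such representation. The symbol $\mathbb{E}$ averages over the loop with $\xi$
fixed, while $\mathbb{E}_\xi$ and $\Pr_\xi$ refer to the seed.

\begin{theorem}[{\cite[Theorem~2]{LMPW}}]
\label{thm:main}
Let $\varepsilon>0$ and $\delta\in(0,1)$, and suppose that~\eqref{eq:hyp} holds
at $T=\varepsilon/(4\ln d)$. Then the output of Algorithm~\ref{alg:main}
satisfies
\begin{equation}
\Pr_\xi\!\left[\,\bigl|E-\mathbb{E}[\hat{E}]\bigr|\leq\varepsilon\right]
\geq1-\delta.
\label{eq:guarantee}
\end{equation}
Its sample complexity is at most
\begin{equation}
M\sum_{i=1}^c\left\lceil\frac{2\|a_i\|_1^2\,\ell}{\varepsilon^2}\right\rceil
+\left\lceil\frac{32\,(\|h\|_1+r\sqrt{A})^2\,\ell}{\varepsilon^2}\right\rceil,
\label{eq:count}
\end{equation}
which is
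\begin{equation}
O\!\left(\frac{r^2K^2\ln(1/\delta)\ln d}{\varepsilon^4}\right).
\label{eq:order}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof also gives a statement that does not mention the seed:
$|E-\mathbb{E}[\mathcal{E}(\overline{\mu})]|\leq3\varepsilon/4$, and,
conditioned on any value of $\overline{\mu}$, the output is within
$\varepsilon/4$ of $\mathcal{E}(\overline{\mu})$ with probability at least
$1-\delta$.

Both~\eqref{eq:guarantee} and~\eqref{eq:count} hold for all parameter values.
The simplified form~\eqref{eq:order} is understood for small $\varepsilon$ and
$\delta$, as it must be, since the expression vanishes when
$\varepsilon\to\infty$ or $\delta\to1$. We verify it, with an absolute
constant, whenever
\begin{equation}
\delta\leq\tfrac12,\qquad\varepsilon^2\leq\min\{K/c,\ r^2K,\ r^2\}.
\label{eq:regime}
\end{equation}
The explicit count in the appendix of~\cite{LMPW} agrees
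with~\eqref{eq:count}, except that it has $8$ in place of $32$. The last line of
the algorithm calls the subroutine at accuracy $\varepsilon/4$, which gives
$2\cdot4^2=32$. This constant does not affect~\eqref{eq:order}.

\subsection{Extension to one thermal state per step}

Our proof of~\eqref{eq:guarantee} never uses the accuracy of the estimates in
line~3, so one shot can replace all of them. Let
$B\coloneqq\sum_{i=1}^c\|a_i\|_1$, and suppose that $B>0$. Replace line~3 by the
following rule: draw $i$ with probability $\|a_i\|_1/B$, take one shot $Y$ for
$a_i$ on $\rho_T(\mu^m)$, and let $\tilde{Q}^m$ have $i$th entry
$BY/\|a_i\|_1$ and all other entries zero. Keep the temperature $T$, and set
\begin{equation}
\eta\coloneqq\frac{\varepsilon}{16B^2},
\qquad
M\coloneqq\left\lceil\frac{128\,r^2B^2}{\varepsilon^2}
\bigl(2+\ln(1/\delta)\bigr)\right\rceil.
\label{eq:params-single}
\end{equation}

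\begin{theorem}
\label{thm:single}
Under the hypotheses of Theorem~\ref{thm:main}, the modified algorithm returns
$\hat{E}$ with $|E-\hat{E}|\leq\varepsilon$, with probability at least
$1-2\delta$ over all of its randomness. Its sample complexity is
\begin{equation}
O\!\left(1+\frac{(\|h\|_1+rB)^2\ln(2/\delta)}{\varepsilon^2}\right).
\label{eq:order-single}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

\section{Comparison to earlier convergence analyses}
\label{sec:compare}

The closest work is~\cite{LMPW}, to which Algorithm~\ref{alg:main} and
Theorem~\ref{thm:main} are due. We also take from it the use of
$0\leq S(\rho)\leq\ln d$ to pass between energy and free energy, and the count
of shots. That paper derives the dual problem from a minimax theorem and the
Gibbs variational principle in its relative entropy form. It then computes the
gradient and Hessian of $f$ from Duhamel's formula, identifies the Hessian as
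the negative of the Kubo--Mori matrix, proves that it is negative
semi-definite, and bounds its norm. Finally, it bounds the variance of the
gradient estimates and invokes a convergence theorem for smooth stochastic
optimization~\cite[Theorem~6.3]{Bubeck}. Of these steps we keep only the
variational principle.

The recent unification of this framework with its Fermi--Dirac and
Bose--Einstein counterparts~\cite{MLPW} also bases convergence on a smoothness
parameter. Cai and Lindsey~\cite{CaiLindsey} study the same dual objective with
a different update rule. They obtain smoothness without computing a Hessian, by
appealing to the strong convexity of the negative von Neumann entropy in trace
norm. Applied to Theorem~\ref{thm:main}, that route would still need this
entropy inequality, a bound on the gradient noise, and a convergence theorem for
smooth functions. We are not aware of an earlier proof of
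Theorem~\ref{thm:main} that avoids smoothness.

The techniques that we use in its place are well known. Reading a supergradient
off a minimizer of the Lagrangian is standard in convex duality. The telescoping
inequality~\eqref{eq:telescope} is the usual one for projected subgradient and
online gradient methods~\cite{Zinkevich,NJLS}, and its combination with
martingale concentration appears in~\cite{NJLS}. Single-measurement gradient
estimates in HQC optimization were analyzed by Harrow and
Napp~\cite{HarrowNapp} and by Sweke \emph{et al.}~\cite{Sweke}.
Theorem~\ref{thm:single} carries their idea over to chemical potentials; compare
\cite[Lemma~4.3]{HarrowNapp}. The classical SDP solver of Brand\~ao
\emph{et al.}~\cite{BDGV} likewise gains in accuracy dependence by letting
sampling errors average out along the trajectory.

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

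We derived the convergence theorem of~\cite{LMPW} from the Gibbs variational
principle and the boundedness of Pauli measurement outcomes. The same reasoning
shows that a single thermal state per step suffices.

\subsection{Discussion}

A comparison of rates explains why nothing is lost by ignoring smoothness. The
smoothness constant used in~\cite{LMPW} is $L=2A/T=8A(\ln d)/\varepsilon$. Even
with exact gradients, the smooth analysis then calls for on the order of
$Lr^2/\varepsilon=8Ar^2(\ln d)/\varepsilon^2$ steps. The subgradient analysis
calls for on the order of $Ar^2/\varepsilon^2$ steps at every temperature.
Smoothness remains useful when $T$ is held fixed as $\varepsilon\to0$, and for
accelerated methods.

All of our bounds count exact copies of thermal states. They do not address the
cost of preparing those states at low temperature.

\subsection{Future directions}

It would be useful to know whether~\eqref{eq:order-single} can be improved by
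measurements that estimate many charges at once. Another question is whether
the argument extends to the Bose--Einstein setting of~\cite{MLPW}, where the
primal variable is unbounded and the charge deficits have no uniform bound.

\appendix

\section{Proof of Lemma~\ref{lem:error}}
\label{app:error}

We begin with the textbook proof of the Gibbs variational principle. Let $V$ be
Hermitian, and let $\rho=\sum_kp_k|k\rangle\!\langle k|$ be a state written in
an orthonormal eigenbasis. Jensen's inequality, first for the logarithm and then
for the exponential, gives
\begin{equation}
S(\rho)+\langle V\rangle_\rho
=\sum_{k:\,p_k>0}p_k\ln\frac{e^{\langle k|V|k\rangle}}{p_k}
\leq\ln\sum_ke^{\langle k|V|k\rangle}
\leq\ln\sum_k\langle k|e^V|k\rangle
=\ln\Tr[e^V].
\end{equation}
Equality holds for $\rho=e^V/\Tr[e^V]$, because then
$\ln\rho=V-(\ln\Tr[e^V])I$. The choice $V=0$ gives the upper bound in
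$0\leq S(\rho)\leq\ln d$. The choice $V=-(H-\mu\cdot Q)/T$ gives
\begin{equation}
f(\mu)\leq\langle H\rangle_\rho-TS(\rho)+\mu\cdot(q-\langle Q\rangle_\rho),
\qquad\text{with equality for }\rho=\rho_T(\mu).
\label{eq:gibbs}
\end{equation}

Taking $\rho$ feasible in~\eqref{eq:gibbs} shows that $f(\mu)\leq F_T\leq E$,
and the equality case says that $\mathcal{E}(\mu)=f(\mu)+TS(\rho_T(\mu))$. Hence
$\mathcal{E}(\mu)\leq E+T\ln d$ for every $\mu$, which is the upper bound.

By~\eqref{eq:gibbs}, $f$ is a pointwise minimum of affine functions, so it is
concave. The affine function that belongs to $\rho_T(\mu)$ has slope $g(\mu)$,
lies above $f$, and touches $f$ at $\mu$. That is,
\begin{equation}
f(\nu)\leq f(\mu)+g(\mu)\cdot(\nu-\mu)
\qquad\text{for all }\mu,\nu\in\mathbb{R}^c.
\label{eq:tangent}
\end{equation}
Using $S\geq0$, concavity, \eqref{eq:tangent}, \eqref{eq:hyp}, and
$S\leq\ln d$, in that order, we obtain the lower bound:
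\begin{equation}
\mathcal{E}(\overline{\mu})
\geq f(\overline{\mu})
\geq\frac1M\sum_{m=1}^Mf(\mu^m)
\geq f(\mu^*)-\Delta
=F_T-\Delta
\geq E-T\ln d-\Delta.
\end{equation}

\emph{Remark.} Since $f\leq F_T$, a vector with $f(\mu^*)=F_T$ maximizes $f$.
Conversely, let $\mu^*$ maximize $f$, and put $v\coloneqq g(\mu^*)$. For $t>0$,
Eq.~\eqref{eq:tangent} with $\nu=\mu^*$ and $\mu=\mu^*+tv$ gives
$g(\mu^*+tv)\cdot v\leq0$. Letting $t\to0$ gives $v=0$, by continuity of $g$.
Thus $\rho_T(\mu^*)$ is feasible, and the equality case of~\eqref{eq:gibbs}
yields $f(\mu^*)\geq F_T$. So no duality theorem is needed under either
description of $\mu^*$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Error from the loop}

For the analysis only, imagine running the loop once more, so that
$\tilde{g}^M$ and $\mu^{M+1}$ are defined. Projection onto the ball does not
increase the distance to its point $\mu^*$, so
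\begin{equation}
\|\mu^{m+1}-\mu^*\|^2
\leq\|\mu^m-\mu^*\|^2-2\eta\,\tilde{g}^m\cdot(\mu^*-\mu^m)
+\eta^2\|\tilde{g}^m\|^2.
\end{equation}
Summing over $m=1,\ldots,M$ and using $\|\mu^1-\mu^*\|\leq2r$ gives
\begin{equation}
\frac1M\sum_{m=1}^M\tilde{g}^m\cdot(\mu^*-\mu^m)
\leq\frac{2r^2}{\eta M}+\frac{\eta}{2}\max_m\|\tilde{g}^m\|^2.
\label{eq:telescope}
\end{equation}
Conditioned on $\mu^m$, the mean of $\tilde{g}^m$ is $g(\mu^m)$. The left side
therefore has the same expectation as $\Delta$ in~\eqref{eq:Delta}. Moreover,
$|\tilde{Q}^m_i|\leq\|a_i\|_1$ by construction, and $|q_i|\leq\|a_i\|_1$ because
a feasible state exists. Thus $\|\tilde{g}^m\|^2\leq4A$, and
\begin{equation}
\mathbb{E}[\Delta]\leq x+y,
\qquad\text{where}\quad
x\coloneqq\frac{2r^2}{\eta M},\quad y\coloneqq2\eta A.
\end{equation}

Now insert the parameters~\eqref{eq:params}. They satisfy
$M\geq128r^2A(\ln d)/\varepsilon^2$ and $M\geq32r^2\sigma^2/\varepsilon^2$, and
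we have $\ln d\geq\ln2>2/3$. With $u\coloneqq3\varepsilon/8$, it follows that
\begin{equation}
x=\frac{16r^2A\ln d}{\varepsilon M}+r\sigma\sqrt{\frac2M}
\leq\frac\varepsilon8+\frac\varepsilon4=u,
\qquad
y\leq\frac{\varepsilon}{4\ln d}\leq u,
\qquad
xy=\frac{4r^2A}{M}\leq\frac{\varepsilon^2}{32\ln d}\leq\frac{u\varepsilon}{8}.
\end{equation}
Expanding $(u-x)(u-y)\geq0$ gives $x+y\leq u+xy/u\leq\varepsilon/2$. Since
$T\ln d=\varepsilon/4$, taking expectations in Lemma~\ref{lem:error} yields
\begin{equation}
\bigl|E-\mathbb{E}[\mathcal{E}(\overline{\mu})]\bigr|\leq\frac{3\varepsilon}{4}.
\label{eq:loop}
\end{equation}

\subsection{Error from the final measurement}

Hoeffding's lemma~\cite{Hoeffding} states that if a real random variable $Y$
satisfies $|Y|\leq\beta$, then
\begin{equation}
\mathbb{E}\!\left[e^{t(Y-\mathbb{E}[Y])}\right]\leq e^{t^2\beta^2/2}
\qquad\text{for all }t\in\mathbb{R}.
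\label{eq:hoeffding}
\end{equation}
Let $W\coloneqq\hat{E}-\mathcal{E}(\overline{\mu})$, and fix $\overline{\mu}$.
If $b=0$, then $W=0$. Otherwise, $W$ is the centered average of
$N\geq32\|b\|_1^2\,\ell/\varepsilon^2$ independent shots of modulus $\|b\|_1$,
so $\mathbb{E}_\xi[e^{tW}]\leq e^{t^2\|b\|_1^2/(2N)}$. In both cases,
\begin{equation}
\mathbb{E}_\xi\!\left[e^{tW}\right]\leq e^{\ell}
\qquad\text{for }t=\pm8\ell/\varepsilon.
\label{eq:mgf}
\end{equation}
By Jensen's inequality and Fubini's theorem, the same bound holds after $W$ is
averaged over the loop:
$\mathbb{E}_\xi[e^{t\mathbb{E}[W]}]\leq\mathbb{E}\,\mathbb{E}_\xi[e^{tW}]
\leq e^{\ell}$. Markov's inequality, applied for each sign of $t$, gives
\begin{equation}
\Pr_\xi\!\left[\,|\mathbb{E}[W]|>\varepsilon/4\right]
\leq2e^{\ell}e^{-2\ell}=\delta.
\end{equation}
Together with~\eqref{eq:loop}, this proves~\eqref{eq:guarantee}. Applying
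Markov's inequality directly to~\eqref{eq:mgf} gives, in the same way,
\begin{equation}
\Pr_\xi\!\left[\,|W|>\varepsilon/4\right]\leq\delta
\qquad\text{for every fixed }\overline{\mu}.
\label{eq:final}
\end{equation}

\subsection{Sample complexity}

The first term of~\eqref{eq:count} is the number of shots in the loop. The
second bounds the number in the last line, because the Cauchy--Schwarz
inequality and $\|\overline{\mu}\|\leq r$ give
$\|b\|_1\leq\|h\|_1+\sum_i|\overline{\mu}_i|\,\|a_i\|_1\leq\|h\|_1+r\sqrt{A}$.

Under~\eqref{eq:regime}, we have $\sigma^2\leq2K$ and $r^2K/\varepsilon^2\geq1$,
so $M=O(r^2K(\ln d)/\varepsilon^2)$. Each step uses at most
$c+2A\ell/\varepsilon^2=O(K\ell/\varepsilon^2)$ copies. The last line uses at
most $1+64(K^2+r^2K)\ell/\varepsilon^2=O(r^2K^2\ell/\varepsilon^4)$ copies,
since $\varepsilon^2\leq\min\{r^2,K\}$. As $\ell\leq2\ln(1/\delta)$, we
obtain~\eqref{eq:order}. This completes the proof of Theorem~\ref{thm:main}.

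\section{Proof of Theorem~\ref{thm:single}}
\label{app:single}

Given the history up to $\mu^m$, the new vector $\tilde{Q}^m$ has mean
$\langle Q\rangle_{\rho_T(\mu^m)}$, and its norm is $B$. Also
$\|q\|\leq\sum_i|q_i|\leq B$, so $\|\tilde{g}^m\|\leq2B$. With the
parameters~\eqref{eq:params-single}, each term on the right side
of~\eqref{eq:telescope} is at most $\varepsilon/8$. Therefore
\begin{equation}
\Delta\leq\frac\varepsilon4+\frac1M\sum_{m=1}^MD_m,
\qquad
D_m\coloneqq\bigl(\tilde{Q}^m-\langle Q\rangle_{\rho_T(\mu^m)}\bigr)
\cdot(\mu^*-\mu^m).
\end{equation}
Given the same history, $D_m$ is the centered version of
$\tilde{Q}^m\cdot(\mu^*-\mu^m)$, which has modulus at most $2rB$.
Applying~\eqref{eq:hoeffding} conditionally for $m=M,\ldots,1$ gives
$\mathbb{E}[e^{t\sum_mD_m}]\leq e^{2t^2r^2B^2M}$. Markov's inequality with
$t=\varepsilon/(16r^2B^2)$ then gives
\begin{equation}
\Pr\!\left[\frac1M\sum_{m=1}^MD_m>\frac\varepsilon4\right]
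\leq\exp\!\left(-\frac{M\varepsilon^2}{128\,r^2B^2}\right)\leq\delta.
\end{equation}
So with probability at least $1-\delta$ we have $\Delta\leq\varepsilon/2$, and
then $|E-\mathcal{E}(\overline{\mu})|\leq3\varepsilon/4$ by
Lemma~\ref{lem:error}. The last line of the algorithm is unchanged, so a union
bound with~\eqref{eq:final} shows that $|E-\hat{E}|\leq\varepsilon$ with
probability at least $1-2\delta$.

Finally, $\sqrt{A}\leq B$, so the number of copies is at most
$M+\lceil32(\|h\|_1+rB)^2\ell/\varepsilon^2\rceil$. This
gives~\eqref{eq:order-single}.

\end{document}
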